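\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Calibration of verbal autopsy answer probabilities by imputation from blocks of logarithmic size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a posterior estimator for a latent variable with $r$ categories can be calibrated from unlabelled ternary strings, by minimising the error made in imputing each element of the string from the other conditionally independent blocks. The criterion was introduced for verbal autopsies by Liley, Higgins and Cowan, who worked with three blocks of at least $r$ elements and conjectured that its minimiser is unique.

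We prove the conjecture for exponentially smaller blocks, and determine how small they can be. For three blocks of $m$ elements, the largest number of categories for which the criterion almost surely identifies the model is $m3^m+O(m^2)$. If only the answer probabilities are wanted, it is still $(1+O(1/m))m3^m$. For $b\geq3$ blocks of arbitrary sizes, the smallest being $m$, we find the threshold for the model to within relative error $O(b/m)$. Uniqueness is global, and competing models need not be generic or of full rank. With 32 causes of death, three blocks of three questions suffice and three blocks of two do not.
\end{abstract}

\section{Introduction}

Consider a latent variable $D\in\{1,\dots,r\}$ with known distribution $\pi$, and an observable string $A\in\{0,1,NA\}^s$. We have unlabelled observations of $A$, together with a rule for estimating the posterior distribution of $D$. The rule depends on estimates of the values $q_{kj}=\PP(A_k=1\mid D=j)$, and we would like the unlabelled data to tell us whether these estimates are right.

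In a verbal autopsy (VA), $D$ is a cause of death and $A$ records an interview with relatives of the deceased. The matrix $q$ is called the `probbase', and the rule a `VA algorithm'. Probbases are usually elicited from physicians, and labelled deaths with which to check them are scarce. Liley, Higgins and Cowan~\cite{LHC} proposed several checks which need no labels. One of the two which performed best in their simulations is the \emph{imputation error}: hide a block of answers, compute a posterior from the remaining blocks, and score the resulting prediction of each hidden answer.

They showed that the truth minimises this error. They stated a uniqueness theorem for a pairwise variant~\cite[Theorem 6]{LHC}, with an argument for blocks of more than $r$ questions, and left uniqueness for the imputation error itself as a conjecture. Their overall conclusion was that calibration essentially requires three blocks of at least $r$ questions.

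We show that three blocks of $\log_3r-\log_3\log_3r+O(1)$ questions are enough, and that for three blocks of equal size this cannot be improved. We also find the asymptotic threshold for any fixed number of blocks of arbitrary sizes. The pairwise variant, on the other hand, turns out not to identify the probbase once $r\geq3$.

Section~\ref{sec:heuristics} explains the size of the threshold, and section~\ref{sec:review} describes earlier work. Results are stated in section~\ref{sec:theory} and discussed in section~\ref{sec:discussion}. Appendix~\ref{apx} contains the proofs.

\subsection{General heuristics and main assumption}
\label{sec:heuristics}

The questions are partitioned into known blocks $B_1,\dots,B_b$, with $b\geq3$ and $m_\ell=|B_\ell|$. We use the model of~\cite{LHC}.

\begin{assumption}
\label{asm:ci}
The substrings $A_{B_1},\dots,A_{B_b}$ are mutually independent given $D$, so that
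\[
\PP(A=a,D=j)=\pi_j\prod_{\ell=1}^bL^\ell_j(a_{B_\ell}),\qquad L^\ell_j(a_{B_\ell})=\PP(A_{B_\ell}=a_{B_\ell}\mid D=j).
\]
\end{assumption}

A model affects the imputation error only through its \emph{imputation probabilities}: for each question $k$, the probabilities that $A_k=1$ given the answers outside the block containing $k$. There are $\sum_\ell m_\ell3^{s-m_\ell}$ of these, whereas each cause brings $\sum_\ell(3^{m_\ell}-1)$ parameters. We therefore cannot hope to calibrate many more than
\begin{equation}
\rho=\frac{\sum_\ell m_\ell\,3^{s-m_\ell}}{\sum_\ell(3^{m_\ell}-1)}
\label{eq:rho}
\end{equation}
causes. Counting alone gives no uniqueness, even locally. Our main result is that the count nevertheless predicts the right answer.

\begin{theorem*}[Threshold; informal]
If no block is very small, then minimising imputation error recovers the probbase and the posterior probabilities until $r$ is close to $\rho$, and cannot recover both when $r>\rho+1$.
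\end{theorem*}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $m=\min_\ell m_\ell$ and $d=b-1$, and always take $r\geq2$ and $\pi_j>0$. Causes are indexed by $j$, questions by $k$, and blocks by $\ell$, $i$ or $t$. The block containing $k$ is $B(k)$, the answers outside a block $B$ are $A_{-B}$, and row $k$ of $q$ is $q_k$.

`Almost every true distribution' refers to Lebesgue measure on the probability vectors $L^\ell_j$, with $\pi$ fixed. In particular we may take all their entries to be positive. `Generic' means outside a proper algebraic subset. We write $x\circ y$ for the entrywise product, $\ip xy=\sum_jx_jy_j$, and $x\parallel y$ if $x$ and $y$ are linearly dependent. The all-ones vector is $\one$.

\section{Related work}
\label{sec:review}

Identifiability from the \emph{joint} distribution of $A$ is a question about uniqueness of tensor decompositions. For three blocks of size $m$, Kruskal's theorem~\cite{Kruskal} gives generic identifiability for $r\leq(3^{m+1}-2)/2$, as shown by Allman, Matias and Rhodes~\cite{AMR}. Methods based on secant varieties reach $r$ of order $9^m$~\cite{CO}, and there are general results deducing uniqueness from the dimensions of such varieties~\cite{MM}.

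Imputation error is a relative of Besag's pseudo-likelihood~\cite{Besag} and of the losses used in masked prediction. Apart from~\cite{LHC}, the closest work we know is that of Liu, Hsu, Ravikumar and Risteski~\cite{Liu}. They identify a discrete hidden Markov model from the joint prediction of two tokens given a third, assuming an emission matrix of full column rank, and show that pairwise prediction can fail. Cai and Shi~\cite{CS} study recovery of the observed distribution from masked prediction, and note that scoring a hidden block one token at a time loses information.

Our references to statements in~\cite{LHC} are to its first version. A later version announces generic identifiability from conditional probabilities, and still gives three blocks of at least $r$ questions as the essential requirement. We claim no priority for blocks of that size. Our contribution is the range of smaller blocks and the location of the threshold.

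\subsection{Relation to our methods}

The tensor results above do not apply directly. Imputation probabilities are ratios whose denominators are not prescribed, and they involve only $m_\ell$ of the $3^{m_\ell}-1$ degrees of freedom of a hidden block. A minimiser is not required to reproduce the joint distribution of $A$, and indeed our threshold $m3^m$ has a different order from $9^m$.

We borrow several ideas. Passing from local to global uniqueness by freeing one spare point is a device from rigidity theory, due to Jackson, Jord\'an and Szabadka~\cite{JJS} and Tanigawa~\cite{Tanigawa}. We free two points, in different blocks, and solve the resulting functional equation. This step resembles projective reconstruction~\cite{HS}, and ends with Jennrich's diagonalisation argument~\cite{Harshman} and the uniqueness of matrix scaling~\cite{Sinkhorn}. Our rank computations use the splitting method as developed by Abo, Ottaviani and Peterson~\cite{AOP}, and rook placements as in Catalisano, Geramita and Gimigliano~\cite{CGG}. We prove everything that we need from these sources.

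\section{Theoretical analysis}
\label{sec:theory}

\subsection{Imputation error}

A \emph{candidate} is a distribution $\hP$ of $(A,D)$ which satisfies assumption~\ref{asm:ci} and gives positive probability to each of the $r$ causes and to each value of each $A_{-B_\ell}$. The positivity ensures that its probbase $\hat q$ and its posteriors $\hat V_j(a_{-B_\ell})=\hP(D=j\mid A_{-B_\ell}=a_{-B_\ell})$ are defined. Following~\cite[Definition 1]{LHC}, it is \emph{partly calibrated} if $D$ and each $A_{B_\ell}$ have their true marginal distributions.

Its imputation probabilities are $\hat f_k=\sum_j\hat q_{kj}\hat V_j(A_{-B(k)})=\hP(A_k=1\mid A_{-B(k)})$, and its imputation error is
\[
I(\hat q,\hat V)=-\frac1s\sum_{k=1}^s\mathbb E\left\{\mathbf 1_{\{A_k=1\}}\log\hat f_k+\mathbf 1_{\{A_k\neq1\}}\log(1-\hat f_k)\right\},
\]
with expectation under the truth. The excess of this over its true value is an average of Kullback--Leibler divergences between Bernoulli distributions. Hence, as in~\cite[Theorem 5]{LHC}, a candidate minimises $I$ exactly when all its imputation probabilities are correct.

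\begin{definition}
\label{def:cal}
Imputation \emph{calibrates} $r$ causes if, for every $\pi$ and almost every true distribution,
\begin{enumerate}
\item[(i)] every candidate minimising $I$ has the true probbase, up to the order of its columns; and
\item[(ii)] every partly calibrated candidate minimising $I$ is the true distribution, up to a permutation of causes which preserves $\pi$.
\end{enumerate}
It \emph{fails} if, for every $\pi$ and almost every true distribution, a continuum of partly calibrated candidates minimise $I$.
\end{definition}

The permutations in this definition are unavoidable. If the $\pi_j$ are distinct, (ii) leaves no ambiguity.

\subsection{Three blocks}

\begin{theorem}
\label{thm:three}
Let $b=3$.
\begin{enumerate}
\item[(a)] If $r\leq m(3^m-4m-3)+1$, then imputation calibrates $r$ causes.
\item[(b)] If all blocks have size $m$ and $r\geq m(3^m+1)+2$, then it fails.
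\item[(c)] If all blocks have size $m$ and $r>(m+1)3^m$, then for every $\pi$ and almost every true distribution, the partly calibrated minimisers of $I$ have a continuum of different probbases.
\end{enumerate}
\end{theorem}

Parts (a) and (b) leave $4m(m+1)$ values of $r$ undecided, near $m3^m$. Part (a) answers the question of~\cite{LHC} in the following form. A VA algorithm $V$ is said to be partly calibrated at $\hat q$ if $\hat q$ and $V(\cdot,\hat q)$ are the probbase and posteriors of a partly calibrated candidate.

\begin{corollary}
\label{cor:conj}
Let $b=3$, let the $\pi_j$ be distinct, and suppose that $r\leq m$ or $r\leq m(3^m-4m-3)+1$. For almost every true distribution the following holds for all VA algorithms $V$ which return the true posteriors at $q$. If $V$ is partly calibrated at $\hat q\neq q$, then
\[
I\bigl(\hat q,V(\cdot,\hat q)\bigr)>I\bigl(q,V(\cdot,q)\bigr).
\]
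\end{corollary}

The rank conditions imposed in~\cite{LHC} are not needed. They can be met only when $r\leq3^m$, which lies within our range for every $m\geq3$.

\subsection{General block structures}

\begin{theorem}
\label{thm:general}
Let $b\geq3$, let the block sizes be arbitrary with minimum $m$, and let $\rho$ be as in~\eqref{eq:rho}.
\begin{enumerate}
\item[(a)] If $r\leq(1-3b/m)\rho$, then imputation calibrates $r$ causes.
\item[(b)] The same holds if $m\geq(b-1)\lceil m/b\rceil$, $3^m>(b+1)m+3$ and
\[
r\leq m\bigl(3^m-(b+1)m-3\bigr)^{b-2}+1.
\]
\item[(c)] If $r>\rho+1$, then imputation fails.
\end{enumerate}
\end{theorem}

For fixed $b$, the threshold is thus $(1+O(1/m))\rho$, however unequal the blocks. For equal blocks, part (b) reduces the relative error to $O(m3^{-m})$.

\subsection{Two-way imputation}

It matters that each answer is imputed from at least two blocks together. The variant in~\cite[Theorem 6]{LHC} imputes it from one other block at a time, and so depends only on the distributions of pairs of blocks.

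\begin{proposition}
\label{prop:pair}
Let $r\geq3$. For every $\pi$ and almost every true distribution there are partly calibrated candidates, with a continuum of different probbases, under which every pair $(A_{B_i},A_{B_\ell})$ has its true distribution. Their probbases and single-block posterior matrices have the same ranks as the true ones.
\end{proposition}

Take such a candidate with $\hat q\neq q$, and a VA algorithm returning its posteriors at $\hat q$ and the true posteriors at $q$. Both probbases then minimise the pairwise criterion, so the uniqueness asserted in that theorem does not hold for general VA algorithms when $r\geq3$. The obstruction is the rotational ambiguity which~\cite{LHC} itself notes for two-way agreement; see also~\cite{Liu}.

\section{Discussion}
\label{sec:discussion}

\subsection{Summary of findings}

The number of causes which imputation can calibrate grows exponentially with block size, and is asymptotically the number allowed by counting parameters. Table~\ref{tab} gives the first cases of Theorem~\ref{thm:three}.

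\begin{table}[ht]
\centering
\begin{tabular}{l|rrrr}
Questions in each of three blocks & 2 & 3 & 4 & 5\\ \hline
Calibrates for $r\leq$ & -- & 37 & 249 & 1101\\
Fails for $r\geq$ & 22 & 86 & 330 & 1222\\
Probbase not identified for $r\geq$ & 28 & 109 & 406 & 1459
\end{tabular}
\caption{Bounds from parts (a), (b) and (c) of Theorem~\ref{thm:three}.}
\label{tab}
\end{table}

\subsection{Practicalities}

The simulations in~\cite{LHC} have 32 causes, and merge questions into three blocks of size at least 32. For identifiability, three questions per block would do. It is therefore enough to find two triples of questions which are conditionally independent of each other and of the rest of the interview.

These are statements about the population objective. We give no bound on the number of interviews required, and no algorithm for the minimisation. The exceptional null set may also contain submodels of interest, such as those with further independence inside blocks.

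\subsection{Wider scope}

We have not determined the exact integer threshold, and our sufficient conditions say little when some block has only one or two questions. For the probbase alone we have proved a matching upper bound only for three equal blocks. Whether the probbase can be identified well beyond $\rho$ for very unequal blocks remains open.

\setcounter{section}{0}
\renewcommand\thesection{A\arabic{section}}

\section{Proofs}
\label{apx}

Lemma~\ref{lem:global} reduces calibration to the rank of a Jacobian. Lemma~\ref{lem:local} removes the denominators from this rank problem, and Lemmas~\ref{lem:split}--\ref{lem:types} solve what remains.

We use two standard facts throughout. First, a matrix with polynomial entries has its maximum rank generically. A lower bound on generic rank can thus be checked at any point, and finitely many such bounds can be checked at different points. Second, if an irreducible variety spans a vector space, then generic points of it are independent modulo a given subspace whenever their number is at most the codimension of that subspace.

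\subsection{Relating to global uniqueness}

Given $\mathbf n=(n_1,\dots,n_b)$, consider matrices $X^\ell\in\C^{n_\ell\times r}$ and $U^\ell\in\C^{(1+m_\ell)\times r}$, the rows of $U^\ell$ being indexed by $\{0\}\cup B_\ell$. A \emph{cell} $c$ of \emph{table} $\ell$ is a choice of one row of $X^i$ for each $i\neq\ell$. Write $X_c\in\C^r$ for the entrywise product of the chosen rows. Let $F$ be the rational map which lists the ratios
\[
(U^\ell X_c)_k\,/\,(U^\ell X_c)_0\qquad(\ell\in[b],\ k\in B_\ell,\ c\text{ a cell of table }\ell).
\]
Call $(U,X)$ \emph{normalised} if row $0$ of each $U^\ell$ is $\one$ and each row of each $X^\ell$ has sum one. Normalised points form an affine space of dimension
\[
\Delta=rs+(r-1)\sum_\ell n_\ell.
\]
We say $\mathbf n$ is \emph{rigid} if the Jacobian of $F$ has rank at least $\Delta$ at some point, normalised or not.

A generic point can be normalised without changing $F$. Let $E_\ell$ be the diagonal matrix formed from row $0$ of $U^\ell$, and let $E$ be diagonal with $E^d=\prod_\ell E_\ell$. Replace $U^\ell$ by $U^\ell E_\ell^{-1}$ and $X^\ell$ by $X^\ell EE_\ell^{-1}$, and then divide each row of $X^\ell$ by its sum. So if $\mathbf n$ is rigid, some $\Delta$ components of $F$ are algebraically independent as functions on the normalised points.

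\begin{lemma}
\label{lem:global}
If $\mathbf n$ is rigid and $2\leq n_\ell\leq3^{m_\ell}-m_\ell-2$ for all $\ell$, then imputation calibrates $r$ causes.
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates.} Let $U^\ell$ have rows $\one$ and $q_k$, $k\in B_\ell$. For a string $a$ on block $\ell$, let $\xi^\ell(a)$ be the vector $(\pi_j^{1/d}L^\ell_j(a))_j$ divided by its sum. If the rows of $X^\ell$ are any $n_\ell$ of these vectors, then $(U,X)$ is normalised and $F(U,X)$ consists of imputation probabilities. The same construction applies to any candidate, using its own cause probabilities, and all denominators are positive. We mark the candidate's quantities with hats.

The hypothesis forces $m_\ell\geq2$. Each block has two disjoint \emph{reserve sets} of $m_\ell+1$ strings: those with at most one answer $1$ and all other answers $0$, and those with at most one answer $1$ and all others $NA$. The all-ones string is in neither. Choose a reserve set in each block. The values of $L^\ell_j$ on it are determined by its other values, by $q$, and by its having sum one. Thus $q$ and the values $L^\ell_j(a)$ at non-reserve strings are affine coordinates on the parameter space.

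Passing to $q$ and the first $r-1$ entries of each non-reserve $\xi^\ell(a)$ is a submersion. For almost every true distribution these numbers are therefore algebraically independent over $\mathbb Q$, for every choice of reserve sets. We may also assume that
\begin{equation}
q\pi'\neq q\pi\quad\text{for every rearrangement $\pi'\neq\pi$ of $\pi$.}
\label{eq:labels}
\end{equation}
Fix such a distribution, and any candidate minimising $I$.

\emph{Step 2: two free rows.} Choose $n_\ell$ non-reserve \emph{core} strings in each block, and call their vectors $\xi^\ell(a)$ core rows. Choose a further non-reserve string in each of blocks 1 and 2, with vectors $y$ and $z$. Let $\mathbb K\subset\C$ be the algebraic closure of the field generated by $q$ and the core rows.

On the core, $F$ takes the same value at the truth and at the candidate, and $\Delta$ components of this value are algebraically independent. They lie in the field generated by the candidate's $\Delta$ coordinates. Those coordinates are therefore algebraic over the components of $F$. Hence $\hat q$ and the candidate's core rows have entries in $\mathbb K$. Exchanging one core row for $y$, the same argument shows that $\hat y$ is algebraic over $\mathbb K(y)$. Likewise $\hat z$ is algebraic over $\mathbb K(z)$.

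Let $H$ and $H_0$ be the sets of vectors in $\C^r$ with sum one and zero respectively. Applying the implicit function theorem to minimal polynomials gives holomorphic germs $\Phi:(H,y)\to(H,\hat y)$ and $\Psi:(H,z)\to(H,\hat z)$, with $\Phi(\eta)$ algebraic over $\mathbb K(\eta)$ and $\Psi(\zeta)$ algebraic over $\mathbb K(\zeta)$.

A germ at $(y,z)$ which is algebraic over $\mathbb K(\eta,\zeta)$ and vanishes at $(y,z)$ must vanish identically. Otherwise it would satisfy a polynomial equation over $\mathbb K[\eta,\zeta]$ with non-zero constant term, and that term would vanish at $(y,z)$, contradicting algebraic independence. Consequently each relation
\begin{equation}
\hat U^\ell\hat X_c\parallel U^\ell X_c,
\label{eq:parallel}
\end{equation}
for a cell made from core rows, $y$ and $z$, persists when $(y,\hat y,z,\hat z)$ is replaced by $(\eta,\Phi(\eta),\zeta,\Psi(\zeta))$, for all $(\eta,\zeta)$ near $(y,z)$.

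\emph{Step 3: $\Phi$ and $\Psi$ are projective maps.} Fix $k\in B_3$. Let $w$ be a product of one core row from each of blocks $4,\dots,b$, with $w=\one$ if $b=3$. Put
\[
f(\eta,\zeta)=\frac{\ip{q_k\circ w}{\eta\circ\zeta}}{\ip{w}{\eta\circ\zeta}},
\]
and define $\hat f$ in the same way from $\hat q_k$ and $\hat w$. By~\eqref{eq:parallel},
\begin{equation}
f(\eta,\zeta)=\hat f(\Phi(\eta),\Psi(\zeta)).
\label{eq:functional}
\end{equation}
Let $\theta=f(y,z)$. By algebraic independence, $\theta$ is not an entry of $q_k$. Let $\zeta$ range over the points of $H$ near $z$ with $f(y,\zeta)=\theta$, and set $\nu=(q_k-\theta\one)\circ w\circ\zeta$. The map $\zeta\mapsto\nu$ is an invertible linear map, and the condition on $\zeta$ says that $\ip\nu y=0$. So the non-zero multiples of these $\nu$ fill a non-empty open subset $\mathcal N$ of $y^\perp$. Since $y\notin H_0$, we may identify $y^\perp$ with the dual of $H_0$.

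Subtracting $\theta$ from~\eqref{eq:functional} and multiplying by a constant gives, for small $v\in H_0$,
\[
\frac{\nu(v)}{1+\beta(v)}=\frac{\hat\nu(\Phi(y+v)-\hat y)}{1+\hat\beta(\Phi(y+v)-\hat y)},
\]
where $\hat\nu,\beta,\hat\beta$ are linear forms depending on $\zeta$. Let $J$ be the derivative of $\Phi$ at $y$. Differentiation gives $\nu=\hat\nu J$, and since $\mathcal N$ spans the dual of $H_0$, the map $J$ is invertible. With $\varphi(v)=J^{-1}(\Phi(y+v)-\hat y)$ and $\beta'=\hat\beta J$ we obtain
\begin{equation}
\frac{\nu(v)}{1+\beta(v)}=\frac{\nu(\varphi(v))}{1+\beta'(\varphi(v))}.
\label{eq:mobius}
\end{equation}

We claim that $\varphi(v)\parallel v$. This is trivial if $r=2$. If $r\geq3$, the vectors $v\neq0$ annihilated by some member of $\mathcal N$ form a non-empty open cone. For small $v$ in this cone, the members of $\mathcal N$ annihilating $v$ span the annihilator of $v$, and by~\eqref{eq:mobius} they annihilate $\varphi(v)$. This proves the claim on an open set, and hence near $0$ by analytic continuation.

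Substituting a multiple of $v$ for $\varphi(v)$ in~\eqref{eq:mobius}, for one fixed $\zeta$, gives $\varphi(v)=v/(1+\lambda(v))$ with $\lambda=\beta-\beta'$. Hence $\Phi(\eta)\parallel P\eta$, where $P$ is the invertible matrix defined by $Py=\hat y$ and $Pv=\lambda(v)\hat y+Jv$ for $v\in H_0$. By symmetry $\Psi(\zeta)\parallel Q\zeta$ for an invertible $Q$.

\emph{Step 4: the probbase.} Now $f(\eta,\zeta)=\hat f(P\eta,Q\zeta)$ is an identity between ratios of bilinear forms. The denominator of $f$ has rank $r\geq2$, so it is irreducible, and it does not divide the numerator. Thus for some $\kappa\neq0$,
\[
P^T\diag(\hat w)Q=\kappa\diag(w),\qquad P^T\diag(\hat w\circ\hat q_k)Q=\kappa\diag(w\circ q_k).
\]
It follows that $Q^{-1}\diag(\hat q_k)Q=\diag(q_k)$. The entries of $q_k$ are distinct, so after relabelling the candidate's causes $Q$ is diagonal. The first equation then makes $P$ diagonal.

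Next take any $\ell\neq1$, and let $w$ be any product of one core row from each block other than $1$ and $\ell$. By~\eqref{eq:parallel}, $\hat U^\ell\diag(\hat w)P\eta\parallel U^\ell\diag(w)\eta$ for all $\eta$. The components on the right are pairwise non-proportional linear forms, and component $0$ on the left is non-zero. By unique factorisation the two matrices differ by a non-zero scalar.

Comparing rows $0$ shows that $P\hat w$ is a non-zero multiple of $w$. Comparing the other rows then gives $\hat q_k=q_k$ for $k\in B_\ell$. The same argument applies to $\zeta$ and $Q$ for $\ell\neq2$. Hence $\hat q=q$, proving (i) of Definition~\ref{def:cal}. Changing a single factor of $w$ in these arguments also shows that, with entrywise division,
\begin{equation}
\hat\xi^i(a)/\xi^i(a)\parallel\hat\xi^i(a')/\xi^i(a')
\label{eq:rows}
\end{equation}
for any core strings $a,a'$ of any block $i$, and that these vectors have no zero entry.

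\emph{Step 5: the distribution.} The columns of $q$ are distinct, so the relabelling in Step 4 does not depend on the choice of core. Any string $a$ avoids one of the two reserve sets, and so lies in a core together with the all-ones string. Thus~\eqref{eq:rows} holds for all strings. Writing $T_{aj}=\PP(A_{B_i}=a,D=j)$, we conclude that $\hat T_{aj}=c_ac'_jT_{aj}$ for positive numbers $c_a,c'_j$.

Suppose the candidate is partly calibrated. After relabelling, its cause probabilities are a rearrangement $\pi'$ of $\pi$. Its block marginals are correct, so $q\pi'=q\pi$, and $\pi'=\pi$ by~\eqref{eq:labels}. Therefore $\hat T$ and $T$ have the same row and column sums, and
\[
\sum_{a,j}(\hat T_{aj}-T_{aj})\log\frac{\hat T_{aj}}{T_{aj}}=\sum_{a,j}(\hat T_{aj}-T_{aj})(\log c_a+\log c'_j)=0.
\]
Each term on the left is positive unless $\hat T_{aj}=T_{aj}$. So $\hat T=T$ for every block, proving (ii).
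\end{proof}

\subsection{Relating to local uniqueness}

Put $R=r-1$, and consider matrices $u^\ell\in\C^{m_\ell\times R}$ and $x^\ell\in\C^{n_\ell\times R}$ with columns $u^\ell_j$ and $x^\ell_j$. Let $S$ be the polynomial map listing the vectors $u^\ell x_c$ over all tables and cells. Table $\ell$ of $S$ is the tensor
\[
\sum_{j=1}^Ru^\ell_j\otimes\bigotimes_{i\neq\ell}x^i_j.
\]
Call $\mathbf n$ \emph{regular} if, at a generic point, the derivative of $S$ is injective on variations which fix the first row of each $x^\ell$. Write $N_{i\ell}=\prod_{t\neq i,\ell}n_t$.

\begin{lemma}
\label{lem:local}
Let $\mathbf n$ be regular, with all $n_\ell\geq2$. For $i=1,2$ let $1\leq\omega_i\leq n_i$, and suppose that
\begin{equation}
R\leq\sum_{\ell\neq i}(m_\ell-1)N_{i\ell}\qquad\text{and}\qquad R\leq\omega_iN_{i\ell}\ \text{ for all }\ell\neq i.
\label{eq:side}
\end{equation}
Put $\omega_i=0$ for $i>2$. Then $(n_\ell+\omega_\ell+1)_{\ell\in[b]}$ is rigid.
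\end{lemma}

\begin{proof}
Take the $u^\ell$ and $x^\ell$ generic. We begin with a claim. Let $i\in\{1,2\}$, let $x$ be a row of $x^i$, and let $\eta\in\C^R$. Suppose that
\begin{equation}
u^\ell(\eta\circ w)\parallel u^\ell(x\circ w)
\label{eq:triang}
\end{equation}
for all $\ell\neq i$ and all products $w$ of one row from each $x^t$, $t\neq i,\ell$. Then $\eta$ is a multiple of $x$.

Indeed, the $2\times2$ minors expressing~\eqref{eq:triang} form a linear system in $\eta$ which $x$ solves, so it suffices to find one point where the system has rank $R-1$. Take $x=\one$ and $x^t_1=\one$ for all $t$. Let both the first row and the first column of each $u^\ell$ be $(1,0,\dots,0)$, and let $\bar u^\ell_j$ denote $u^\ell_j$ without its first entry. Then~\eqref{eq:triang} says that
\[
\sum_{j\geq2}(\eta_j-\eta_1)\Bigl(\bar u^\ell_j\otimes\bigotimes_{t\neq i,\ell}x^t_j\Bigr)_{\ell\neq i}=0.
\]
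Tuples of the bracketed form span a space of dimension $\sum_{\ell\neq i}(m_\ell-1)N_{i\ell}$. By~\eqref{eq:side}, $R-1$ generic ones are independent, so $\eta$ is constant. The claim follows.

Now enlarge each $x^\ell$ by a zero row and by the negatives of its first $\omega_\ell$ rows. Let $X^\ell$ be the enlarged matrix preceded by a column of ones. Take
\[
U^\ell=\begin{pmatrix}1&0\\0&u^\ell\end{pmatrix},\qquad\text{with variations}\qquad\delta U^\ell=\begin{pmatrix}0&(\alpha^\ell)^T\\\gamma^\ell&\delta u^\ell\end{pmatrix},
\]
and allow all variations of $X^\ell$ which fix its first row and first column. These variations form a space of dimension $(rs+bR)+R\sum_\ell(n_\ell+\omega_\ell)$, which is $\Delta$ for the enlarged sizes. We show that the derivative of $F$ is injective on this space. All denominators equal one, so a variation in the kernel satisfies, at every cell,
\begin{equation}
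\gamma^\ell+\delta(u^\ell x_c)=\ip{\alpha^\ell}{x_c}\,u^\ell x_c.
\label{eq:kernel}
\end{equation}

At the cell made of $d\geq2$ zero rows, $x_c$ and $\delta x_c$ vanish. Hence $\gamma^\ell=0$.

Let $i\in\{1,2\}$ and let $x$ be one of the first $\omega_i$ rows of $x^i$. Let $\eta$ be the average of the variations of the rows $x$ and $-x$. For $\ell\neq i$, let $w$ be a product of one row from each enlarged $x^t$, $t\neq i,\ell$, and average~\eqref{eq:kernel} over the two cells with $x_c=\pm x\circ w$. The terms involving $\delta u^\ell$ and $\delta w$ cancel, leaving
\[
u^\ell(\eta\circ w)=\ip{\alpha^\ell}{x\circ w}\,u^\ell(x\circ w).
\]
By the claim, $\eta=\mu x$ for some scalar $\mu$. If $w$ involves no zero row then $u^\ell(x\circ w)\neq0$, so $\ip{\alpha^\ell}{x\circ w}=\mu$. For $\ell=3$ we may use a negated row of block $3-i$ to replace some such $w$ by $-w$. Thus $\mu=-\mu$, and $\mu=0$.

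So $\alpha^\ell$ annihilates the $\omega_iN_{i\ell}$ vectors $x\circ w$ formed from these rows $x$ and the original rows of the other blocks. The matrix having these vectors as rows has $R$ generic product tensors as its columns, and so has rank $R$ by~\eqref{eq:side}. Hence $\alpha^\ell=0$ for $\ell\neq i$. Using both values of $i$, all $\alpha^\ell$ vanish.

Equation~\eqref{eq:kernel} now reads $\delta(u^\ell x_c)=0$. By regularity, the $u^\ell$ and the original rows do not vary. Finally, the variation $\eta$ of an added row of any block $i$ satisfies $u^\ell(\eta\circ w)=0$ for all $\ell\neq i$ and all products $w$ of original rows. Varying only the second row of $x^i$, by $\eta$, would then leave $S$ unchanged to first order. Regularity gives $\eta=0$.
\end{proof}

\subsection{Relating to the rank of the derivative}

Consider a non-zero product tensor $u\otimes x^1\otimes\dots\otimes x^d$ in $\C^h\otimes\C^{n_1}\otimes\dots\otimes\C^{n_d}$. Its \emph{post} is the subspace obtained by letting $u$ range over $\C^h$. Its \emph{line} in direction $i$ is obtained by letting $x^i$ range over $\C^{n_i}$. Its \emph{hook} in direction $i$ is the sum of its post and that line, and its \emph{star} is the sum of its post and all $d$ lines. The dimensions of these subspaces do not depend on the tensor. A list of them is \emph{independent} if its sum is direct, and this is a rank condition.

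A \emph{type} is an ordered pair $(\ell,i)$ of distinct blocks. We say that a cause of type $(\ell,i)$ contributes a star to table $\ell$, a hook in direction $\ell$ to table $i$, and a post to every other table.

\begin{lemma}
\label{lem:split}
Assign a type to each $j\in[R]$. If in each table the contributions are generically independent, then $\mathbf n$ is regular. If in each table they generically span, then the derivative of $S$ is generically surjective.
\end{lemma}

\begin{proof}
Start from a generic point. For a cause $j$ of type $(\ell,i)$, keep $u^\ell_j$, multiply $u^i_j$ by $\varepsilon$, and set the other $u^t_j$ to zero. The columns of the Jacobian belonging to $u^t_j$ span a post in table $t$. Those belonging to $x^t_j$ with $t\neq\ell$ tend, as $\varepsilon\to0$, to vectors spanning a line of direction $t$ in table $\ell$. Those belonging to $x^\ell_j$, once divided by $\varepsilon$, span a line of direction $\ell$ in table $i$.

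Omit the columns belonging to first rows of the $x^t$. The limiting matrix is block diagonal, with one block per table, and in each block the columns of cause $j$ form a basis of its contribution. The rank for small $\varepsilon\neq0$ is at least the rank of the limit.
\end{proof}

\begin{lemma}
\label{lem:cube}
In $\C^h\otimes(\C^n)^{\otimes d}$, consider a list of $\sigma$ stars, $\lambda_i$ hooks or lines in each direction $i$, and some posts. Let $1\leq M\leq n^{d-1}$ be an integer. Suppose that
\[
d\lceil\sigma/M\rceil+\sum_i\lceil\lambda_i/M\rceil\leq h,
\]
and that at most $(n^{d-1}-M)\lfloor n/d\rfloor$ members of the list are not lines. Then the list is generically independent.
\end{lemma}

\begin{proof}
Divide the stars into $\lceil\sigma/M\rceil$ groups of at most $M$, and do likewise for the hooks and lines of each direction. Split $\C^h$ into a $d$-dimensional summand for each group of stars and a one-dimensional summand for each other group, adding empty groups of the latter kind if necessary. Restrict the vector $u$ of each group member to its group's summand.

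Every member of the list then splits along the resulting decomposition of the tensor space. In its own summand a star gives a star, and a hook or line gives a line. In every other summand a star or hook gives a post, and a line gives nothing. A post gives a post in all summands. It suffices to check generic independence in each summand separately.

In a one-dimensional summand there are at most $M\leq n^{d-1}$ lines, all in one direction. They are independent because their other factors are generic product tensors. Their sum has codimension at least $n(n^{d-1}-M)$. Each post is spanned by one generic product tensor, so the posts are independent modulo this sum.

In a $d$-dimensional summand, index the basis tensors $e_c$ of $(\C^n)^{\otimes d}$ by $c\in(\mathbb Z/n)^d$. A \emph{file} in direction $i$ is a set of $n$ cells which agree outside coordinate $i$. Each file contains exactly one cell with coordinate sum zero. Place the stars at tensors $u\otimes e_c$, with generic vectors $u$ and distinct \emph{centres} $c$ of sum zero. Such a star is the direct sum of $\C^d\otimes e_c$ and of the spaces $\C u\otimes e_{c'}$, over the other cells $c'$ sharing a file with $c$.

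A cell of sum zero meets only a star centred there, and any other cell meets at most $d$ stars, one for each direction. The stars are therefore independent. Their sum is $\bigoplus_cE_c\otimes e_c$, where for $c$ not a centre $E_c$ is spanned by the vectors $u$ of the stars meeting $c$.

At least $n^{d-1}-M$ files in direction 1 contain no centre. A cell of such a file meets at most $d-1$ stars, whose centres have the same first coordinate as the cell. For any set $C$ of $d$ cells of the file, the spaces $E_c$ are thus proper subspaces of $\C^d$ spanned by disjoint sets of generic vectors, and so $\bigcap_{c\in C}E_c=0$. Choose $\lfloor n/d\rfloor$ disjoint sets $C$ in each of these files. Place the posts at different tensors $\sum_{c\in C}e_c$, which are product tensors. Since the sets $C$ are disjoint, a dependence involving a post would give a non-zero vector in some $\bigcap_{c\in C}E_c$. Hence there is none.
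\end{proof}

\begin{lemma}
\label{lem:types}
If $h\geq d\lceil h/b\rceil$, there is a list of $h$ types in which each block $\ell$ occurs $p_\ell$ times as first entry and $h-dp_\ell$ times as second entry, for some integers $p_\ell$. For $b=3$ the hypothesis holds for every $h\geq2$.
\end{lemma}

\begin{proof}
Choose $p_\ell\in\{\lfloor h/b\rfloor,\lceil h/b\rceil\}$ with sum $h$. The numbers $h-dp_\ell$ are non-negative and also have sum $h$. We must match the first entries to second entries with different labels. First entries with at least two different labels can together reach all $h$ second entries, and those with label $\ell$ can reach $dp_\ell\geq p_\ell$ of them. Hall's theorem gives the matching. The last statement is the inequality $h\geq2\lceil h/3\rceil$.
\end{proof}

\subsection{Relating to identifiability}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b) and Theorem~\ref{thm:three}(a)]
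Put $n_\ell=n=3^m-2m-3$ and $M=n^{d-2}(n-dm)$. The hypotheses give $m\geq2$, $n>dm$ and $R\leq mM$. Divide $[R]$ into $m$ groups of at most $M$, and give the groups the types from Lemma~\ref{lem:types} with $h=m$.

In table $\ell$, the left side of the inequality in Lemma~\ref{lem:cube} is at most $dp_\ell+(m-dp_\ell)\leq m_\ell$. Also
\[
(n^{d-1}-M)\lfloor n/d\rfloor=mn^{d-2}\,d\lfloor n/d\rfloor\geq mM\geq R.
\]
So $\mathbf n$ is regular by Lemmas~\ref{lem:cube} and~\ref{lem:split}. Since $R\leq mn^{d-1}\leq d(m-1)n^{d-1}$, Lemma~\ref{lem:local} applies with $\omega_1=\omega_2=m$. The resulting rigid sizes are at most $n+m+1=3^m-m-2\leq3^{m_\ell}-m_\ell-2$, and Lemma~\ref{lem:global} completes the proof.

Theorem~\ref{thm:three}(a) is the case $b=3$, since with $r\geq2$ its hypothesis forces $m\geq3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
If $r\leq m$ and $m\geq3$, then Theorem~\ref{thm:three}(a) applies. The only case outside that theorem is $r=m=2$. There $R=1$, and $(2,2,2)$ is regular by Lemma~\ref{lem:split}, since each table has a single contribution. Lemma~\ref{lem:local} with $\omega_1=\omega_2=1$ shows that $(4,4,3)$ is rigid, and Lemma~\ref{lem:global} applies.

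So imputation calibrates in all cases. If the stated inequality failed, the partly calibrated candidate associated with $\hat q$ would minimise $I$, and Definition~\ref{def:cal}(ii) would give $\hat q=q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
The hypothesis forces $m>3b$, so $m\geq10$. We cut each table into cubes and spread the causes evenly among them.

\emph{Sizes.} Put
\[
g_\ell=3^{m_\ell-m},\qquad\Gamma=\sum_\ell g_\ell,\qquad G_\ell=\prod_{i\neq\ell}g_i,\qquad Z=\frac1\Gamma\sum_\ell m_\ell G_\ell,
\]
\[
n=3^m-(b+1)m-3,\qquad n_\ell=g_\ell n,\qquad M=n^{d-2}(n-2b^2m).
\]
With $\tau=3b^2m$ we have $n-2b^2m\geq3^m-\tau$ and $d\tau\leq m^4/9\leq3^m/m$. In particular $n,M\geq\tau$. Since $\rho\leq3^{md}Z/(3^m-1)$, we get $MZ/\rho\geq(1-\tau3^{-m})^d\geq1-1/m$. As $1-3b/m\leq(1-2b/m)(1-1/m)^2$, it follows that
\begin{equation}
R\leq(1-2b/m)(1-1/m)MZ.
\label{eq:R}
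\end{equation}
From $m_i\leq mg_i$ and $\Gamma\geq g_\ell$ we have $Z\leq bmG_\ell$, and so
\begin{equation}
R\leq bm\,G_\ell\,n^{d-1}\quad\text{for every }\ell.
\label{eq:crude}
\end{equation}

\emph{Types.} Let $\kappa_\ell=(1-2b/m)m_\ell G_\ell M/R$. We claim that
\begin{equation}
\sum_\ell\kappa_\ell\geq\Gamma\qquad\text{and}\qquad\sum_{\ell\neq i}\kappa_\ell\geq g_i\quad\text{for every }i.
\label{eq:capacity}
\end{equation}
The first inequality follows from~\eqref{eq:R}. For the second, put $a=\sum_{\ell\neq i}m_\ell/g_\ell$. By~\eqref{eq:R} it suffices to show that
\[
\frac{\sum_{\ell\neq i}m_\ell G_\ell}{g_iZ}=\frac{ag_i+a(\Gamma-g_i)}{ag_i+m_i}\geq1-\frac1m.
\]
Now $a(\Gamma-g_i)\geq\sum_{\ell\neq i}m_\ell\geq2m$, so the ratio is at least one if $m_i\leq2m$. Otherwise $a\geq m$ and $g_i\geq3^{m_i/2}\geq m_i$, so it is at least $m/(m+1)$. This proves~\eqref{eq:capacity}.

Define the \emph{load} of type $(\ell,i)$ to be the vector in $\mathbb R^b$ with $\Gamma-g_\ell$ in position $\ell$, $g_\ell$ in position $i$, and zeros elsewhere. Given $w\in[0,\infty)^b$, let $w_\ell$ and $w_i$ be its smallest and second smallest entries. By~\eqref{eq:capacity}, its inner product with the load of $(\ell,i)$ is
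\[
w_\ell\Gamma+(w_i-w_\ell)g_\ell\leq w_\ell\sum_t\kappa_t+(w_i-w_\ell)\sum_{t\neq\ell}\kappa_t\leq\ip w\kappa.
\]
By the separating hyperplane theorem, some convex combination of the loads, with weights $p_{\ell i}$, is at most $\kappa$ in every coordinate. Assign types so that at most $Rp_{\ell i}+1$ causes have type $(\ell,i)$.

Fix a table $\ell$. Suppose it receives $\sigma^*$ stars and $\lambda^*_i$ hooks in each direction $i\neq\ell$. Then $\sum_{i\neq\ell}(\sigma^*+\lambda^*_i)g_i$ is coordinate $\ell$ of the total load. Since $g_i\leq G_\ell$ for $i\neq\ell$,
\begin{equation}
\sum_{i\neq\ell}(\sigma^*+\lambda^*_i)g_i\leq R\kappa_\ell+(d+1)(\Gamma-g_\ell)\leq R\kappa_\ell+d(d+1)G_\ell.
\label{eq:load}
\end{equation}

\emph{Cubes.} Split each $\C^{n_i}$ into $g_i$ copies of $\C^n$. Table $\ell$ splits into $G_\ell$ cubes $\C^{m_\ell}\otimes(\C^n)^{\otimes d}$, indexed by the grid $\prod_{i\neq\ell}\{0,\dots,g_i-1\}$. Specialise the tensor of each contribution to lie in a single \emph{home} cube. A star splits into a star in its home and, for each $i$, a line of direction $i$ in every other cube of the grid file in direction $i$ through its home. A hook splits likewise along its one direction, and a post stays in its home. Each cause gives at most one member to each cube.

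Order the grid by the last ternary digit of the coordinate sum, breaking ties by the next digit, and so on. As $g_i$ is a power of three, the points whose coordinate sum has a given residue modulo $g_i$ are consecutive in this order. There are $G_\ell/g_i$ of them, one on each file in direction $i$. So if the ordered grid is repeated cyclically, its first $N$ terms include each point at most $N/G_\ell+1$ times, and meet each file in direction $i$ at most $Ng_i/G_\ell+1$ times. Choose homes by this rule separately for the stars, for the hooks of each direction, and for the posts.

Consider a cube, which receives $\sigma$ stars and $\lambda_i$ hooks or lines in direction $i$. Then $\sigma+\lambda_i\leq(\sigma^*+\lambda^*_i)g_i/G_\ell+2$. By~\eqref{eq:load} and $M\geq d(d+3)$,
\[
d\Bigl\lceil\frac\sigma M\Bigr\rceil+\sum_i\Bigl\lceil\frac{\lambda_i}M\Bigr\rceil\leq2d+\frac{R\kappa_\ell}{G_\ell M}+\frac{d(d+3)}M\leq2b-1+\Bigl(1-\frac{2b}m\Bigr)m_\ell\leq m_\ell.
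\]
By~\eqref{eq:crude} and $\lfloor n/d\rfloor\geq n/b$, the number of its members which are not lines is at most
\[
R/G_\ell+d+2\leq2bm\,n^{d-1}\leq(n^{d-1}-M)\lfloor n/d\rfloor.
\]
Lemma~\ref{lem:cube} therefore applies in every cube, and $\mathbf n$ is regular by Lemma~\ref{lem:split}.

\emph{Conclusion.} Take $\omega_i=bmg_i\leq n_i$ for $i=1,2$. Since $N_{i\ell}=n^{d-1}G_\ell/g_i$, the second condition in~\eqref{eq:side} is~\eqref{eq:crude}. The first follows from~\eqref{eq:capacity}, because $R\kappa_\ell\leq(m_\ell-1)G_\ell n^{d-1}$. Finally
\[
n_\ell+\omega_\ell+1\leq3^{m_\ell}-g_\ell(m+3)+1\leq3^{m_\ell}-m_\ell-2,
\]
so Lemmas~\ref{lem:local} and~\ref{lem:global} give the result.
\end{proof}

\subsection{Relating to non-identifiability}

\begin{proof}[Proof of Theorem~\ref{thm:general}(c) and Theorem~\ref{thm:three}(b)]
Fix $\pi$. The imputation probabilities and block marginals define a rational map from a space of dimension $r\sum_\ell(3^{m_\ell}-1)$ to one of dimension $\sum_\ell m_\ell3^{s-m_\ell}+\sum_\ell(3^{m_\ell}-1)$. If $r>\rho+1$, the first dimension is the larger. Near almost every point the map has constant rank, so its fibre there is a manifold of positive dimension. This fibre consists of partly calibrated minimisers.

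For three blocks of size $m$ we have $\rho=m(3^m+1)+m/(3^m-1)<m(3^m+1)+1$, which gives Theorem~\ref{thm:three}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(c)]
Put $h=m+1$ and $n=3^m-h$. Let $W$ be the space of real functions on the strings of one block, and $W_0$ the subspace of functions with sum zero. Let $K\subset W_0$ consist of those which also sum to zero over $\{a:a_k=1\}$ for each $k$. Then $W=Y\oplus K$, where $Y$ consists of the functions supported on the $h$ strings with at most one answer $1$ and all others $0$.

The distribution of $A$ is the tensor $p=\sum_j\pi_jL^1_j\otimes L^2_j\otimes L^3_j$. Adding an element of $K^{\otimes3}$ to $p$ changes neither the imputation probabilities nor the block marginals.

For $v=(v^1,v^2,v^3)\in W^3$ let
\[
T(v)=W_0\otimes v^2\otimes v^3+v^1\otimes W_0\otimes v^3+v^1\otimes v^2\otimes W_0.
\]
We claim that $K^{\otimes3}$ and $h3^m=h^2+hn$ generic spaces $T(v)$ together span all tensors with sum zero.

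Take the first $h^2$ triples generic in $Y^3$. Their products in any two positions span $Y\otimes Y$. So, in the expansion of $(Y\oplus K)^{\otimes3}$, these spaces $T(v)$ span the three summands with one factor $K$ and the sum-zero part of $Y^{\otimes3}$. It remains to span, after projection, the three summands with two factors $K$.

Write each remaining triple as $v^\ell=u^\ell+x^\ell$, with $u^\ell\in Y$ and $x^\ell\in K$. The projection of $v^1\otimes v^2\otimes v^3$ is
\[
(u^1\otimes x^2\otimes x^3,\ x^1\otimes u^2\otimes x^3,\ x^1\otimes x^2\otimes u^3).
\]
This is one term of the map $S$, with $h$, $n$ and $hn$ in place of $m_\ell$, $n_\ell$ and $R$. The projection of $T(v)$ consists of the first variations of this term with $\delta u^\ell\in Y\cap W_0$. The variation $\delta x=\frac12(-x^1,x^2,x^3)$ has the same effect as $\delta u^1=u^1$, and similarly for $u^2$ and $u^3$. Generically $u^\ell\notin W_0$, so the projection contains all first variations.

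It thus suffices to show that the derivative of this $S$ is generically surjective. Divide the $hn$ terms into $h$ groups of $n$, with types from Lemma~\ref{lem:types}. Table $\ell$ receives $p_\ell$ groups of stars and $h-2p_\ell$ groups of hooks. Split $\C^h$ among these groups as in the proof of Lemma~\ref{lem:cube}. By that proof $n$ generic stars, each of dimension $2n$, are independent in $\C^2\otimes\C^n\otimes\C^n$, and so span it. Similarly $n$ generic lines of one direction span $\C\otimes\C^n\otimes\C^n$. Lemma~\ref{lem:split} gives surjectivity, and the claim follows.

The claim is a rank condition with real coefficients, and is unaffected by rescaling the vectors $v^\ell$. It therefore holds for the triples $(L^1_j,L^2_j,L^3_j)$, $j\leq h3^m$, of almost every true distribution. By the implicit function theorem, any small change in the parameters of cause $r>h3^m$ can be offset by changes in those of the first $h3^m$ causes, so that $p$ is unchanged modulo $K^{\otimes3}$. This gives partly calibrated minimisers in which column $r$ of the probbase takes every value near the true one.
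\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Let $\Pi=\diag(\pi)$, and let $L^\ell$ be the matrix with columns $L^\ell_j$. Since $r\geq3$, there is a non-trivial one-parameter group $\Omega_\varepsilon$ of rotations fixing $\Pi^{1/2}\one$. Put $O_\varepsilon=\Pi^{1/2}\Omega_\varepsilon\Pi^{-1/2}$, so that
\[
\one^TO_\varepsilon=\one^T,\qquad O_\varepsilon\pi=\pi,\qquad O_\varepsilon\Pi O_\varepsilon^T=\Pi.
\]
For small $\varepsilon$ the matrices $L^\ell O_\varepsilon$ are positive with column sums one, and with $\pi$ they define a candidate. The block marginals $L^\ell\pi$ and the pairwise distributions $L^i\Pi(L^\ell)^T$ are unchanged. The probbase $qO_\varepsilon$ has non-zero derivative at $\varepsilon=0$ for almost every $q$. The ranks are unchanged because $O_\varepsilon$ is invertible.
\end{proof}

\end{document}
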